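\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KT}{K_\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Number of Cameras Needed for Coded Acquisition of Analysis-Sparse Video}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High frame rate video (HFV) can be captured by $K$ slow cameras that expose each pixel according to a random binary code of length $T$, and reconstructed by minimizing $\|\Theta f\|_1$ for an analysis operator $\Theta$. Pournaghi and Wu proposed this system, with a cheap column-row-wise way to generate the codes, and left the performance of the reconstruction open. We determine the required number of cameras up to logarithmic factors. For videos in which $\Theta f$ has $s$ nonzeros per pixel, it is $s$ for total variation and $s^{3/4}T^{1/4}$ for their operator. Above this number, a single draw of the column-row-wise codes recovers all such videos exactly and is stable under noise and model error. Below it, no linear sensor of the same data rate is stable, whatever the decoder. For independent pixel-wise codes we obtain the corresponding law for every finite filter bank. The error is local: noise and model error affect other pixels only with exponentially decaying weight. Consequently overlapping blocks can be decoded separately, and $O(\sqrt{T/s})$ control signals per camera suffice at any resolution.
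\end{abstract}

\begin{IEEEkeywords}
High frame rate video, coded exposure, sparse analysis model, total variation, block diagonal matrices.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oded} exposure trades readout speed for computation. A pixel is switched on and off during $T$ target frames and is read only once \cite{raskar,reddy}. Pournaghi and Wu \cite{pw} proposed to combine $K\ll T$ such cameras. Since an independent code at every pixel is expensive to wire, they generated the code of a pixel as the exclusive OR of a row signal and a column signal. In their simulations these column-row-wise codes were as good as independent pixel-wise codes.

Their best reconstructions came from minimizing $\|\Theta f\|_1$, where $\Theta$ consists of the spatial Laplacian and the mixed space-time differences. Total variation (TV) is a standard decoder of the same kind for coded exposure \cite{yuan}. The theory in \cite{pw}, however, concerns sparsity in the Fourier basis. Its authors point out that no guarantee was available for the analysis decoder with their matrices.

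Existing results do not fill this gap. The restricted isometry property (RIP) of block diagonal matrices \cite{eftekhari,chun} is useful for bases that are spread over the blocks, whereas edges are localized. Guarantees for TV \cite{nw,caixu,kks} and general analysis operators \cite{kabanava,genzel} use measurements that mix the whole signal. The guarantees of \cite{harmany} use an aperture that mixes pixels optically. Closest to our setting is the work of Jalali and Yuan \cite{jalali}. They treat independent pixel-wise masks and bound the error through the rate and distortion of a compression code. This does not give exact recovery by a convex program, and it does not cover column-row-wise codes.

In this paper we find how many cameras the analysis decoder needs. The answer is an explicit function $\KT(s)$ of the singular values of $\Theta$, evaluated in Table~\ref{tab}. Let $N$ be the number of voxels.

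\begin{itemize}
\item With column-row-wise codes, $O(\KT(s)\log^8N)$ cameras give exact and stable recovery of all videos with $s$ nonzero analysis coefficients per pixel, for each operator in the table. This is our main result. With pixel-wise codes, $O(\KT(s)\log N)$ cameras suffice for every finite filter bank.
\item The error at a pixel is controlled by the noise and model error within distance about $\sqrt{T/s}$.
\item No linear sensor, even a dense one, attains the same stability at the data rate of fewer than $c\KT(s)/\log(eT)$ cameras. For pixel-wise codes, even noiseless exact recovery fails once $K$ is below $\KT(s)$ by logarithmic factors.
\end{itemize}

Thus the wiring restriction of \cite{pw} costs at most logarithmic factors against the best possible camera. The choice of decoder matters much more. At fixed $s$, and ignoring logarithms, $K$ cameras support about $K^4$ frames with the operator of \cite{pw}. With TV the required $K$ grows only polylogarithmically in $T$.

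\begin{table}[h]
\caption{Number of cameras for $1\le s\le T$, up to constant factors}
\label{tab}
\centering
\begin{tabular}{lll}
\hline
Prior & $\Theta$ & $\KT(s)$\\ \hline
Space-time TV & $(\nabla,\,D_t)$ & $s$\\
Frame-by-frame TV & $\nabla$ & $s\log(eT/s)$\\
Pournaghi--Wu & $(\Delta,\,\nabla D_t)$ & $s^{3/4}T^{1/4}$\\
Mixed differences & $\nabla D_t$ & $s^{1/2}T^{1/2}$\\ \hline
\end{tabular}
\end{table}

Several of our tools are borrowed. The pixel-wise proof uses symmetrization and contraction as in the small-ball method \cite{km}, which was applied to TV with dense matrices in \cite{kks}. A polynomial penalty of the kind seen in Table~\ref{tab} was found by Cai and Xu \cite{caixu} for one-dimensional TV. The passage from TV to dyadic squares follows the use of Haar wavelets in \cite{nw}. We also use Maurey's sampling argument \cite{pisier}, decoupling by random partitions \cite{bt}, and the cutoff argument behind Caccioppoli's inequality for elliptic equations. The main new ingredient is a multiscale clipping argument for column-row-wise codes.

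Section~\ref{sec:model} sets up the model. Section~\ref{sec:codes} gives the basic inequality for both codes, and Section~\ref{sec:rec} derives recovery from it. Section~\ref{sec:low} proves the lower bounds, Section~\ref{sec:sys} draws consequences for system design, and Section~\ref{sec:con} concludes. The column-row-wise proof is in the appendices.

\section{Coded Exposures and the Analysis Model}
\label{sec:model}

The sensor has $n=N_xN_y$ pixels $p=(u,v)$, and $N=nT$. A video $f\in\R^N$ has a time series $f_p\in\R^T$ at each pixel. Camera $k$, for $1\le k\le K\le N$, records
\[
(Af)_{k,p}=\ip{b_{k,p}}{f_p},\qquad b_{k,p}\in\{-1,1\}^T .
\]
On/off shutters realize these signed codes with one additional camera that is always open. In \emph{pixel-wise} coding all signs are independent and uniform. In \emph{column-row-wise} coding
\[
b_{k,(u,v)}(t)=r_{k,u}(t)\,c_{k,v}(t),
\]
where the signs $r_{k,u}(t)$ and $c_{k,v}(t)$ are independent and uniform. We write
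\[
\|h\|_{2,1}=\sum_p\|h_p\|_2,\qquad
\rho_p(x)=\Big(\frac1K\sum_k\ip{b_{k,p}}{x}^2\Big)^{1/2}\quad(x\in\R^T).
\]
The quantity $\|h\|_{2,1}/(n\sqrt T)$ is the root mean square of $h$ in time, averaged over the pixels. Distances $|p-q|$ between pixels, and between voxels, are cyclic and taken in the maximum norm.

\begin{definition}
An operator $\Theta:\R^N\to\R^{dN}$, with $d$ rows attached to each voxel, is \emph{admissible} if the following hold for some $\beta,r_0\ge1$.
\begin{enumerate}
\item Its entries are bounded by $\beta$, and each row involves only voxels within distance $r_0$ of its own.
\item It has a singular value decomposition, with singular values $\theta_1\le\dots\le\theta_N$, whose (possibly complex) singular vectors have entries bounded by $\beta/\sqrt N$.
\end{enumerate}
\end{definition}

Every periodic bank of finite filters is admissible, because its singular vectors are Fourier modes. So are the operators of Table~\ref{tab} (Appendix~\ref{app:ops}). There $D_x,D_y,D_t$ are forward differences, set to zero at the last index, $\nabla=(D_x,D_y)$ and $\Delta=-\nabla^\top\nabla$. We read the term $\nabla D_t$ of \cite{pw} as two channels. Whenever we use these operators or column-row-wise codes, we assume that $N_x=N_y=R$ is a power of two and $R\ge T\ge2$.

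Positive constants $c,C$ depend only on $d,r_0,\beta$ and may change from line to line. Let $(\Theta h)_p$ collect the rows attached to pixel $p$. Condition 1 gives a constant $C_0$ with
\begin{equation}\label{eq:C0}
\sum_p\|(\Theta h)_p\|_2\le C_0\|h\|_{2,1}.
\end{equation}
We fix $\varepsilon_0=1/(4C_0+4)$.

Sparsity has to be counted pixel by pixel. Indeed, if $K<T$, the kernel of $A$ contains a nonzero video supported on one pixel and $K+1$ frames, which has $O(K)$ nonzero analysis coefficients. This also rules out the generalized RIP discussed in \cite{pw} at orders beyond $CK$, however large the sensor. For $0<s\le T$ we therefore measure model error by
\[
\sigma_p=\text{the $\ell_1$ norm of $(\Theta f)_p$ outside its $\lfloor s\rfloor$ largest entries.}
\]
For TV, $\sigma_p=0$ when edges pass through $p$ in at most a constant times $s$ frames and the video is constant elsewhere. For mixed differences an arbitrary static background costs nothing.

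The number of cameras will be governed by
\begin{equation}\label{eq:KT}
\KT(s)=\frac1n\sum_{j=1}^N\frac{s}{s+T\theta_j^2}.
\end{equation}
With $\lambda=s/T$ and $\Gamma=\lambda(\lambda I+\Theta^\top\Theta)^{-1}$, this is $\operatorname{tr}\Gamma/n$, the familiar effective dimension of a ridge smoother, per pixel. Note that $cs\le\KT(s)\le T$. The following property takes the place of the RIP.

\begin{definition}
The codes satisfy the \emph{exposure inequality at level $s$} if, for all $h\in\R^N$,
\begin{equation}\label{eq:EI}
\|h\|_{2,1}\le C\sum_p\rho_p(h_p)+\frac{\varepsilon_0}{\sqrt s}\|\Theta h\|_1 .
\end{equation}
\end{definition}

\section{Pixel-wise and Column-row-wise Codes}
\label{sec:codes}

We begin with independent codes. Put $\|h\|_\Theta=\|h\|_{2,1}+s^{-1/2}\|\Theta h\|_1$.

\begin{theorem}\label{th:pix}
Let $\Theta$ be admissible, $0<s\le T$ and $K\ge C\KT(s)\log N$. Then pixel-wise codes satisfy \eqref{eq:EI} with probability at least $1-N^{-2}$.
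\end{theorem}

\begin{proof}
Let $G=\Theta(\lambda I+\Theta^\top\Theta)^{-1}$, so that $I=\Gamma+G^\top\Theta$. Since $\|h\|_1\le\sqrt T\|h\|_{2,1}$,
\begin{equation}\label{eq:dual}
|\ip gh|=|\ip{\Gamma g}{h}+\ip{Gg}{\Theta h}|
\le\max\{\sqrt T\|\Gamma g\|_\infty,\sqrt s\|Gg\|_\infty\}\,\|h\|_\Theta .
\end{equation}
By condition 2, the rows of $\sqrt T\,\Gamma$ and of $\sqrt s\,G$ have squared norms at most
\[
\frac{\beta^2T}{N}\sum_j\frac{\lambda^2}{(\lambda+\theta_j^2)^2}
\quad\text{and}\quad
\frac{\beta^2s}{N}\sum_j\frac{\theta_j^2}{(\lambda+\theta_j^2)^2},
\]
respectively. Both are at most $\beta^2\KT(s)$.

Let $Z$ be the supremum of $\big|\|Ah\|_1-\E\|Ah\|_1\big|$ over $\|h\|_\Theta\le1$. The terms $|\ip{b_{k,p}}{h_p}|$ of $\|Ah\|_1$ are independent. The contraction principle \cite[Thm.~4.12]{lt} states that
\[
\E\, F\Big(\tfrac12\sup_a\Big|\sum_i\epsilon_i|a_i|\Big|\Big)\le\E\, F\Big(\sup_a\Big|\sum_i\epsilon_ia_i\Big|\Big)
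\]
for independent signs $\epsilon_i$, any bounded set of vectors $a$, and convex increasing $F$. Together with symmetrization it gives, for $\zeta>0$,
\[
\E e^{\zeta Z}\le\E\exp\Big(4\zeta\sup_{\|h\|_\Theta\le1}|\ip gh|\Big),\qquad g_p=\sum_k\epsilon_{k,p}b_{k,p}.
\]
The entries of $g$ are independent sums of $K$ signs. By \eqref{eq:dual}, the right side is at most $2(d+1)N\exp(8\zeta^2\beta^2K\KT(s))$. Markov's inequality with the best $\zeta$ now gives $Z\le\varepsilon_0K/4$ with the stated probability.

Khintchine's inequality gives $\E\|Ah\|_1\ge K\|h\|_{2,1}/\sqrt2$. Hence
\[
\sum_p\rho_p(h_p)\ge\frac{\|Ah\|_1}{K}\ge\frac{\|h\|_{2,1}}{\sqrt2}-\frac{\varepsilon_0}{4}\|h\|_\Theta ,
\]
which implies \eqref{eq:EI}.
\end{proof}

For column-row-wise codes this proof breaks down, and the dependence is not harmless in general. With one camera, the video whose only nonzero frames are $r_{1,u}(1)r_{1,u}(2)$ at $t=1$ and $-c_{1,v}(1)c_{1,v}(2)$ at $t=2$ is invisible. It has at most $2RT$ nonzero Fourier coefficients. So Theorem~3 of \cite{pw} fails as stated when $R$ is much larger than $T$, and we do not use it.

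The difficulty is that the codes contain $2KRT$ random bits, while the videos to be recovered can have about $KR^2$ degrees of freedom. A union bound over videos is then impossible. We use instead the fact that each spatial scale has enough randomness for the detail present at that scale.

A \emph{box} is a set $Q\times J$, where $Q$ is a dyadic square of pixels and $J$ is an interval of frames. Define the norm
\[
\|h\|_\square=\min\Big\{\sum_B|\alpha_B|\sqrt{|B|}:\ h=\sum_{\text{boxes }B}\alpha_B1_B\Big\}.
\]

\begin{theorem}\label{th:cr}
For column-row-wise codes the following hold with probability at least $1-N^{-2}$.

(a) If $K\ge C\log^4N$, then for all $h\in\R^N$,
\begin{equation}\label{eq:box}
\|h\|_{2,1}\le32\sum_p\rho_p(h_p)+\frac{C\log^3N}{\sqrt K}\|h\|_\square .
\end{equation}

(b) If $\Theta$ is in Table~\ref{tab}, $1\le s\le T$ and $K\ge C\KT(s)\log^8N$, then \eqref{eq:EI} holds.
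\end{theorem}

Part (a) is proved in Appendix~\ref{app:cr}. Part (b) follows from (a) and the deterministic bound
\begin{equation}\label{eq:dom}
\|h\|_\square\le C\sqrt{\KT(s)}\,\log N\,\|h\|_\Theta
\end{equation}
of Appendix~\ref{app:ops}: the last term of \eqref{eq:box} becomes at most $\frac{\varepsilon_0}{2}\|h\|_\Theta$. The same conclusion holds for any admissible operator satisfying \eqref{eq:dom}. In both theorems $\varepsilon_0$ can be replaced by any smaller constant by increasing $C$.

\section{HFV Recovery with Local Error Bounds}
\label{sec:rec}

Given $y=Af+w$ with $\|w\|_2\le\eta$, the decoder of \cite{pw} is
\begin{equation}\label{eq:prog}
\hat f\in\arg\min\{\|\Theta f'\|_1:\ \|Af'-y\|_2\le\eta\}.
\end{equation}
To follow the error in space we also consider pixel-by-pixel constraints,
\begin{equation}\label{eq:loc}
\hat f\in\arg\min\{\|\Theta f'\|_1:\ f'_q\in\mathcal C_q\text{ for all }q\}.
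\end{equation}
Here $\mathcal C_q$ is a convex set containing $f_q$ on which $\rho_q(f'_q-f_q)\le2\eta_q$. For example, if the noise at $q$ has root mean square at most $\eta_q$, one can take all time series whose residual obeys the same bound. Without noise the two programs then coincide.

\begin{theorem}\label{th:rec}
Let $\Theta$ be admissible and assume \eqref{eq:EI}. The following hold for every video $f$.

(a) Every solution of \eqref{eq:prog} satisfies
\begin{equation}\label{eq:stab}
\|\hat f-f\|_{2,1}\le\frac1{\sqrt s}\sum_p\sigma_p+C\eta\sqrt{n/K}.
\end{equation}
In particular, recovery is exact if $\eta=0$ and $\Theta f$ has at most $s$ nonzeros at each pixel.

(b) Let $W=C\sqrt{T/s}$. Every solution of \eqref{eq:loc} satisfies, for every pixel $p$,
\begin{equation}\label{eq:decay}
\sum_qe^{-|p-q|/W}\|\hat f_q-f_q\|_2\le\sum_qe^{-|p-q|/W}\Big(\frac{\sigma_q}{\sqrt s}+C\eta_q\Big).
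\end{equation}
In particular, the right side bounds $\|\hat f_p-f_p\|_2$.
\end{theorem}

\begin{proof}
We prove (b) first. Put $\chi(q)=e^{-|p-q|/W}$, $h=\hat f-f$ and $g=\chi h$, where $\chi$ multiplies all entries attached to a pixel. Write $\Theta g=\chi\Theta h+e$. For $W\ge r_0$ and $|q-q'|\le r_0$ we have $|\chi(q)-\chi(q')|\le2r_0\chi(q')/W$. Condition 1 and the choice of $W$ therefore give
\[
\|e\|_1\le CW^{-1}\|g\|_1\le\sqrt s\,\|g\|_{2,1}.
\]

The video $\hat f-g=(1-\chi)\hat f+\chi f$ is feasible, because each constraint involves a single pixel. Minimality of $\hat f$ yields
\[
\|\Theta\hat f\|_1\le\|(1-\chi)\Theta\hat f\|_1+\|\chi\Theta f\|_1+\|e\|_1 .
\]
Thus $\|\chi\Theta\hat f\|_1\le\|\chi\Theta f\|_1+\|e\|_1$. Since $\chi\Theta\hat f=\chi\Theta f+\Theta g-e$,
\[
\|\chi\Theta f+\Theta g\|_1\le\|\chi\Theta f\|_1+2\|e\|_1 .
\]

Let $\Omega$ index the $\lfloor s\rfloor$ largest entries of $\Theta f$ at each pixel. Split the last inequality over $\Omega$ and its complement, and use \eqref{eq:C0}:
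\[
\|\Theta g\|_1\le2\|(\Theta g)_\Omega\|_1+2\|e\|_1+2\sum_q\chi(q)\sigma_q
\le(2C_0+2)\sqrt s\,\|g\|_{2,1}+2\sum_q\chi(q)\sigma_q .
\]
Insert this into \eqref{eq:EI} for $g$. By the choice of $\varepsilon_0$,
\[
\|g\|_{2,1}\le C\sum_q\chi(q)\rho_q(h_q)+\frac1{\sqrt s}\sum_q\chi(q)\sigma_q .
\]
As $\rho_q(h_q)\le2\eta_q$, this proves (b). For (a), repeat the argument with $\chi=1$ and $e=0$, and use $\sum_q\rho_q(h_q)\le\sqrt{n/K}\,\|Ah\|_2\le2\eta\sqrt{n/K}$.
\end{proof}

\section{Lower Bounds on the Number of Cameras}
\label{sec:low}

The first lower bound applies to every linear sensor that produces as much data as $K$ cameras.

\begin{theorem}\label{th:any}
Let $\Theta$ be admissible, $0<s\le T$ and $1\le K\le c\KT(s)/\log(eT)$. The kernel of every real matrix with $N$ columns and at most $Kn$ rows contains a video $h$ with $\|\Theta h\|_1<\sqrt s\,\|h\|_{2,1}$. Hence no decoder for such a matrix satisfies \eqref{eq:stab} for all $f$, even with $\eta=0$.
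\end{theorem}

\begin{proof}
Write $\kappa=\KT(s)$; for small $c$ we have $\kappa\ge4(K+2r_0)$. The indices $j>\kappa n/2$ contribute at least half of the sum \eqref{eq:KT}, and their reciprocals sum to at most $\log(eT)$. So one of them satisfies
\[
\theta_j^2\le2s\mu\log(eT)/\kappa,\qquad\text{where }\mu=j/N>\kappa/(2T).
\]
Increase $j$ to the last index with the same singular value. Let $V$ be the real span of the eigenvectors of $\Theta^\top\Theta$ with eigenvalues at most $\theta_j^2$. It has dimension $\mu N$.

Cut the time axis into $m=\lfloor\mu T/(2K+4r_0)\rfloor\ge1$ intervals of nearly equal length. Each length lies between $2r_0$ and $CK/\mu$. Let $h^i$ be the restriction of $h$ to the $i$th interval. Require that every $h^i$ lie in the kernel and vanish on the first $2r_0$ frames of its interval. These are at most $m(K+2r_0)n\le\mu N/2$ conditions, so they define a subspace $V'\subset V$ of dimension at least $\mu N/2$. No row of $\Theta$ meets two of the $h^i$, so $\|\Theta h\|_1=\sum_i\|\Theta h^i\|_1$ on $V'$.

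Let $h$ be a standard Gaussian vector in $V'$. The variances of its entries are at most $\beta^2\mu$, by condition 2, and they sum to at least $\mu N/2$. Therefore
\[
\E\|h\|_1\ge cN\sqrt\mu,\qquad \E\|\Theta h\|_1\le\theta_jN\sqrt{d\mu}.
\]
It follows that some nonzero $h^i$, for some $h\in V'$, satisfies
\[
\|\Theta h^i\|_1\le C\theta_j\|h^i\|_1\le C\theta_j\sqrt{K/\mu}\,\|h^i\|_{2,1}
\le C\sqrt{sK\log(eT)/\kappa}\,\|h^i\|_{2,1}.
\]
This proves the first claim. The videos $\pm h^i$ have the same measurements, so every decoder has error at least $\|h^i\|_{2,1}$ on one of them. This exceeds $s^{-1/2}\|\Theta h^i\|_1\ge s^{-1/2}\sum_p\sigma_p$.
\end{proof}

For pixel-wise codes the program \eqref{eq:prog} fails at nearly the same point even on an exactly sparse video.

\begin{theorem}\label{th:exact}
Let $\Theta$ be a nonzero periodic filter bank or an operator in Table~\ref{tab}, and allow constants to depend on its filters. Suppose that $N_x,N_y\ge C$, $C\le s\le T$ and
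\[
(K+\log N)\log^2N\le c\KT(s).
\]
There is a video $f$, with at most $s$ nonzeros of $\Theta f$ per pixel, such that for pixel-wise codes $f$ is not a solution of \eqref{eq:prog} with $\eta=0$, with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
Write $\kappa=\KT(s)$. Each diagonal block $\Gamma_{pp}\in\R^{T\times T}$ has trace between $c\kappa$ and $C\kappa$. In the periodic case the trace equals $\kappa$; for the table see Appendix~\ref{app:ops}. We first show that
\begin{equation}\label{eq:gram}
A\Gamma A^\top\succeq c\kappa I .
\end{equation}

We use the following theorem \cite[Thm.~3.1]{kmr}. Let $b$ be a vector of independent signs. Consider a set of matrices $V$ with Frobenius radius $d_F$, spectral radius $d_2$ (the largest operator norm), and Talagrand functional $\gamma=\gamma_2$ in the operator norm. Then
\[
\sup_V\big|\|Vb\|_2^2-\|V\|_F^2\big|\le C(\gamma^2+\gamma d_F+d_Fd_2)+\tau,
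\]
except with probability $2\exp\big(-c\min\{\tau^2/(d_2(\gamma+d_F))^2,\ \tau/d_2^2\}\big)$.

For a unit vector $a\in\R^{Kn}$, let $V_a$ map the codes to $\Gamma^{1/2}A^\top a$. Then $c\kappa\le\|V_a\|_F^2\le C\kappa$. The map $a\mapsto V_a$ is linear, and $\|V_a\|\le\max_p\|a_{\cdot,p}\|_2$. The last norm has Gaussian mean at most $C\sqrt{K+\log N}$. By the dual Sudakov inequality \cite[Sec.~3.3]{lt}, the unit ball has entropy at most $C(K+\log N)/\delta^2$ at scale $\delta$ in this norm. For $\delta<(Kn)^{-1/2}$ we use the volume bound $Kn\log(3/\delta)$ instead. Dudley's integral gives $\gamma\le C\sqrt{K+\log N}\log N$. Taking $\tau$ to be a small multiple of $\kappa$ proves \eqref{eq:gram} with probability at least $1-1/(2N)$.

Choose at least $cn$ pixels and $\lfloor s/(d(2r_0+1))\rfloor$ frames, in each case at mutual distances greater than $2r_0$. Let $f$ be the indicator of their product. It has at most $s$ nonzero analysis coefficients per pixel, and
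\[
\|\Theta f\|_1\ge csn,\qquad\|f\|_2^2\le sn .
\]
By Hoeffding's inequality, $y=Af$ satisfies $\|y\|_2^2\le CKsn\log N$ with probability at least $1-1/(2N)$.

The video $f'=\Gamma A^\top(A\Gamma A^\top)^{-1}y$ is feasible, and
\[
\|\Theta f'\|_2^2\le\lambda\ip{f'}{\Gamma^{-1}f'}=\lambda\ip{y}{(A\Gamma A^\top)^{-1}y}\le C\lambda Ksn\log N/\kappa .
\]
Since $\lambda N=sn$, we get $\|\Theta f'\|_1\le Csn\sqrt{K\log N/\kappa}<\|\Theta f\|_1$.
\end{proof}

\section{Consequences for System Design}
\label{sec:sys}

\emph{Few control signals.} Under the hypotheses of Theorem~\ref{th:cr}(b), the row and column signals may be repeated with any period $w$ that is a power of two and satisfies $C\sqrt{T/s}\le w\le R$. To see this, note that the codes in each of the $n$ cyclic $w\times w$ windows $Q$ have the same law as before. So, with probability at least $1-1/N$, inequality \eqref{eq:EI} holds with $\varepsilon_0/2$ for all videos supported in a window. Apply it to $1_Qh$ and average over $Q$. Condition 1 gives
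\[
w^{-2}\sum_Q\|\Theta(1_Qh)\|_1\le\|\Theta h\|_1+Cw^{-1}\sqrt T\,\|h\|_{2,1}.
\]
The last term can be absorbed, which yields \eqref{eq:EI} for all $h$. Thus $O(\sqrt{T/s})$ distinct signals per camera suffice, in place of $N_x+N_y$.

For frame-by-frame TV this count is optimal up to logarithms. That operator annihilates every video that depends only on $t$, so unique recovery needs at least $T/K$ distinct codes per camera on average. This requires at least $2\sqrt{T/K}$ row and column signals in some camera. The operator of \cite{pw} annihilates the same videos. Consequently, with one code per camera (frame-wise coding), its minimizer is never unique when $K<T$.

\emph{Decoding by blocks.} It was suggested in \cite[Sec.~V]{pw} that overlapping blocks can be decoded separately without loss. To decode a block $Q$, use \eqref{eq:loc} with $\mathcal C_q=\{0\}$ and $\eta_q=0$ outside $Q$, and apply Theorem~\ref{th:rec}(b) to $1_Qf$. The cutoff adds model error only within distance $r_0$ of the edge of $Q$, at most $CT\|f\|_\infty$ per pixel. At distance $D$ inside $Q$, the bound \eqref{eq:decay} therefore grows by at most
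\[
CTs^{-1/2}W^2e^{-D/(2W)}\|f\|_\infty .
\]
For $s\ge1$, an overlap of $O(W\log(T/\delta))$ pixels makes this at most $\delta\|f\|_\infty$. Reconstruction splits into $O(n)$ programs, each with a number of unknowns independent of $n$.

\emph{A single snapshot.} Theorem~\ref{th:pix} allows $s<1$. For either TV operator, $\KT(s)\le T/R^2+Cs\log(eT/s)$ by Appendix~\ref{app:ops}. So for large $N$ we may take $K=1$ and $s=c/\log^2N$. With one noiseless snapshot through a signed pixel-wise code, every video then satisfies
\[
\frac{\|\hat f-f\|_{2,1}}{n\sqrt T}\le\frac{C\log N}{\sqrt T}\cdot\frac{\|\Theta f\|_1}{n}.
\]
For bounded variation per pixel, the average error is $O(T^{-1/2}\log N)$.

\section{Conclusions}
\label{sec:con}

The function $\KT(s)$ determines, up to logarithms, how many coded exposure cameras are needed for stable recovery in the sparse analysis model. For TV and for the operator of \cite{pw}, column-row-wise codes attain this number, and no linear sensor improves on it by more than logarithmic factors.

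Three limitations remain. The logarithmic factors are not optimized, so the results do not predict performance at the small values of $K$ simulated in \cite{pw}. The column-row-wise theorem requires \eqref{eq:dom}, and we do not know whether its conclusion holds for every filter bank. Finally, a static edge counts as model error for the first three operators of Table~\ref{tab}, although its effect is confined by \eqref{eq:decay}.

\appendices
\section{Proof of Theorem~\ref{th:cr}(a)}
\label{app:cr}

Put
\[
E_p=\frac1K\sum_kb_{k,p}b_{k,p}^\top-I .
\]
This symmetric matrix has zero diagonal and norm at most $T$, and $\rho_p(x)^2=\|x\|_2^2+\ip x{E_px}$. Since $C\log^4N\le K\le N$, we may assume that $N$ is large.

An \emph{array} on a list $(p_1,\dots,p_m)$ of distinct pixels is a sequence $x_1,\dots,x_m\in\R^T$; we also write $x_{p_i}$ for $x_i$. A \emph{corner} of $x$ is a pair $(i,t)$ at which
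\[
x_i(t)-x_i(t-1)-x_{i-1}(t)+x_{i-1}(t-1)\ne0,
\]
with $x_0=0$ and $x_i(0)=0$. Let $\nu(x)$ be the number of corners. For $z\in\R^T$, let $\nu(z)$ be the number of $t$ with $z(t)\ne z(t-1)$, where $z(0)=0$. Both counts are subadditive. Fix $\delta=10^{-4}/(2\log_2N)$.

The first lemma bounds the interaction of an arbitrary array with a vector that is common to all its pixels and flat in time.

\begin{lemma}\label{lem:flat}
With probability at least $1-N^{-3}$, the following holds for every list $I$ of distinct pixels, every array $x$ on $I$ with all $\|x_p\|_2\le12$, and every $z$ with $\|z\|_2\le6$ and $\|z\|_\infty\le6|I|^{-1/2}$:
\begin{equation}\label{eq:flat}
\Big|\sum_{p\in I}\ip{x_p}{E_pz}\Big|\le\delta\sum_{p\in I}\big(\|x_p\|_2^2+\rho_p(x_p)^2\big)
+\frac{C\log^2N}{\delta K}\big(|I|+\nu(x)+\nu(z)\big).
\end{equation}
\end{lemma}

\begin{proof}
To leave room for rounding, we first allow $7$ and $13$ in place of $6$ and $12$.

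\emph{Column signals.} By Hoeffding's inequality and a net argument, a sign matrix with at most $m$ rows and $m$ columns has squared norm at most $Cm\log N$, except with probability $N^{-20m}$. By a union bound, with probability at least $1-N^{-4}$ this holds for all $m$, all $k$, and all such submatrices of $(c_{k,v}(t))_{v,t}$. Fix column signals with this property.

Let $m=|I|$, and let $(a_v)$ have at most $m$ nonzero entries. The weights $z(t)^2$ are at most $49/m$ and sum to at most $49$. A sum of nonnegative terms with these weights is at most $49/m$ times the sum of its $m$ largest terms. Hence
\begin{equation}\label{eq:col}
\sum_tz(t)^2\Big(\sum_va_vc_{k,v}(t)\Big)^2\le B\|a\|_2^2,\qquad B=C\log N .
\end{equation}

\emph{Row signals.} Fix $I,x,z$. Denote the two sums in \eqref{eq:flat} by
\[
X=\sum_{p\in I}\ip{x_p}{E_pz},\qquad V=\sum_{p\in I}\big(\|x_p\|_2^2+\rho_p(x_p)^2\big).
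\]
For a set $F$ of frames, put
\[
\xi_{k,p}=\sum_{t\in F}b_{k,p}(t)x_p(t),\qquad
Y_F=\sum_{k,\,p\in I}\xi_{k,p}\sum_{t\notin F}b_{k,p}(t)z(t),\qquad
Q_F=\sum_{k,\,p\in I}\xi_{k,p}^2 .
\]
Condition on the row signals at the frames in $F$. Then $Y_F$ is a linear form in the remaining row signs, and the coefficient of $r_{k,u}(t)$ is
\[
z(t)\sum_{v:(u,v)\in I}\xi_{k,(u,v)}c_{k,v}(t).
\]
By \eqref{eq:col}, the squares of these coefficients sum to at most $BQ_F$. So, for all real $\zeta$,
\[
\E\exp(\zeta Y_F-\zeta^2BQ_F/2)\le1 .
\]
The averages of $Y_F$ and $Q_F$ over all subsets $F$ are exactly $KX/4$ and $KV/4$. Jensen's inequality therefore gives
\[
\E\exp\big(\tfrac K4(\zeta X-\zeta^2BV/2)\big)\le1 .
\]
Taking $\zeta=\pm2\delta/B$, we obtain for $\tau>0$
\begin{equation}\label{eq:tail}
\Pr\Big(|X|>\delta V+\frac{2B\tau}{\delta K}\Big)\le2e^{-\tau}.
\end{equation}

\emph{Union bound.} Consider triples $(I,x,z)$ whose corner values and jumps lie in $N^{-10}\mathbb Z$. At most $N^{Cw}$ of them have $|I|+\nu(x)+\nu(z)=w$. Apply \eqref{eq:tail} with $\tau=C'w\log N$ for a large $C'$, and sum over $w$. This proves \eqref{eq:flat} for all these triples, with the required probability.

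For a general triple, round the corner values and jumps to this grid. No corner or jump is created, and each entry changes by at most $N^{-9}$. Both $X$ and $V$ change by at most $C|I|N^{-7}\le|I|/K$, which the last term of \eqref{eq:flat} absorbs.
\end{proof}

The next lemma says that an array that is nearly invisible to the cameras must have many corners.

\begin{lemma}\label{lem:corner}
Suppose $K\ge C\log^4N$ and the event of Lemma~\ref{lem:flat} holds. Let $h$ be an array on a list $U$ with $\frac12\le\|h_p\|_2\le3$ and $\rho_p(h_p)\le\frac14$ for all $p\in U$. Then $\nu(h)\ge cK|U|/\log^4N$.
\end{lemma}

\begin{proof}
Discarding less than half of the list from its end, we may assume that $|U|=m=2^\ell$. For $0\le j\le\ell$, divide the list into consecutive intervals $I$ of length $2^j$. Let $a_I$ be the value of $h$ at the first pixel of $I$. Clip each entry of $a_I$ to $[-3\cdot2^{-j/2},\,3\cdot2^{-j/2}]$, and write the result as $a_I-e_I$. Since $\|a_I\|_2\le3$, the vector $e_I$ has at most $|I|$ nonzero entries. Thus $\nu(e_I)\le2|I|$.

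Let $y^j$ be the array equal to $a_I-e_I$ on each interval $I$ of length $2^j$, and let $y^{\ell+1}=0$. Put $x^j=h-y^j$. Then
\[
x^0=0,\qquad x^{\ell+1}=h,\qquad\|x^j_p\|_2\le6 .
\]
On an interval $I$ of length $2^j$, the increment $x^{j+1}-x^j=y^j-y^{j+1}$ equals a single vector $z_I$. It satisfies $\|z_I\|_2\le6$ and $\|z_I\|_\infty\le6|I|^{-1/2}$.

We count corners, regarding $I$ as a list in its own right. Let $\nu_I$ be the number of corners of $h$ located in $I$. On $I$ we have $x^j=(h-a_I)+e_I$, which has at most $\nu_I+2|I|$ corners. If $j<\ell$ and $I'$ is the parent interval of $I$, then
\[
z_I=(a_I-a_{I'})-e_I+e_{I'},\qquad\text{so}\qquad\nu(z_I)\le\nu_{I'}+6|I| .
\]
For $I=U$ we have $z_U=a_U-e_U$ and $\nu(z_U)\le\nu(h)+2m$. Since $x^j+x^{j+1}=2x^j+z_I$ on $I$, at each level $j$
\begin{equation}\label{eq:count}
\sum_I\Big(|I|+\nu\big((x^j+x^{j+1})|_I\big)+\nu(z_I)\Big)\le C(m+\nu(h)).
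\end{equation}

Let $\Phi_j=\sum_p\ip{x^j_p}{E_px^j_p}$ and $\Phi=\max_j|\Phi_j|$. Then $\Phi_0=0$, and
\[
\Phi_{j+1}-\Phi_j=\sum_I\sum_{p\in I}\ip{x^j_p+x^{j+1}_p}{E_pz_I}.
\]
Apply Lemma~\ref{lem:flat} on each $I$. Because $\sum_p\rho_p(x^j_p)^2\le\Phi+36m$, the first terms of \eqref{eq:flat} total at most $\delta(4\Phi+288m)$. The second terms are controlled by \eqref{eq:count}. Summing over the levels and using $(\ell+1)\delta\le10^{-4}$ gives
\[
\Phi\le10^{-4}(4\Phi+288m)+\frac{C\log^4N}{K}(m+\nu(h)).
\]
On the other hand, the hypotheses give $\Phi\ge|\Phi_{\ell+1}|\ge(\frac14-\frac1{16})m$. Hence $m+\nu(h)\ge cKm/\log^4N$. The lemma follows because $K\ge C\log^4N$.
\end{proof}

We now prove \eqref{eq:box}. At each pixel the $K$ codes are independent and uniform. By Bernstein's inequality and a union bound, with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:int}
\rho_p(1_J)^2\le2|J|\qquad\text{for all pixels $p$ and intervals $J$.}
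\end{equation}
Assume \eqref{eq:int} and the event of Lemma~\ref{lem:flat}. For a video $h$ and $a>0$, let
\[
U_a=\{p:\ a\le\|h_p\|_2<2a,\ \ \rho_p(h_p)\le\|h_p\|_2/16\}.
\]
We claim that
\begin{equation}\label{eq:weak}
a|U_a|\le CK^{-1/2}\log^2N\,\|h\|_\square .
\end{equation}

By scaling, take $a=1$, and suppose that $U_1$ is nonempty. Put $\Lambda=\|h\|_\square$. Then $h$ is the mean of a random video of the form $\pm\Lambda1_B/\sqrt{|B|}$, where $B$ is a box. Let $h'$ be the average of $S=\lceil384\Lambda^2/|U_1|\rceil$ independent copies. By \eqref{eq:int}, with the expectation taken over these copies,
\[
\E\sum_p\big(\|h'_p-h_p\|_2^2+\rho_p(h'_p-h_p)^2\big)\le\frac{3\Lambda^2}{S}\le\frac{|U_1|}{128}.
\]
So for some $h'$ both errors are at most $1/8$ on a set $U$ containing at least half of $U_1$. On $U$, the video $h'$ satisfies the hypotheses of Lemma~\ref{lem:corner}.

List $U$ in the order of a depth-first traversal of the dyadic squares. Each dyadic square then meets $U$ in an interval of the list, so each box creates at most four corners. Lemma~\ref{lem:corner} gives $4S\ge cK|U_1|/\log^4N$. As $K\ge C\log^4N$, this forces $S\ge2$, and hence $S\le768\Lambda^2/|U_1|$. Combining the two bounds on $S$ proves \eqref{eq:weak}.

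Finally, split the sum $\|h\|_{2,1}$ into three parts. Pixels with $\|h_p\|_2<\|h\|_{2,1}/(2n)$ contribute at most half of it. Pixels with $\rho_p(h_p)>\|h_p\|_2/16$ contribute at most $16\sum_p\rho_p(h_p)$. The rest are covered by $O(\log N)$ sets $U_a$, each contributing at most $2a|U_a|$. Now \eqref{eq:weak} gives \eqref{eq:box}. \qed

\section{The Operators of Table~\ref{tab}}
\label{app:ops}

\emph{Singular values.} The difference operator on $R$ points has right singular vectors proportional to $\cos(\pi a(u-\frac12)/R)$, for $0\le a<R$. Its left singular vectors are sine vectors, and its singular values are $2\sin(\pi a/(2R))$. Tensor products of these vectors show that all four operators are admissible.

For spatial frequency indices $a,a'$ and temporal index $i$, put $\xi=\max(a,a')/R$ and $\tau=i/T$. Up to constant factors, the squared singular values of the four operators are
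\[
\theta^2=\xi^2+\tau^2,\qquad\xi^2,\qquad\xi^4+\xi^2\tau^2,\qquad\xi^2\tau^2 .
\]
There are $2m+1$ pairs with $\max(a,a')=m$. By monotonicity, $\KT(s)$ is comparable to
\[
T\int_0^1\!\!\int_0^1\frac{\lambda}{\lambda+\theta^2}\,\xi\,d\xi\,d\tau ,
\]
apart from the terms with $i=0$, which contribute at most $1$, and those with $m=0$, which contribute at most $T/R^2$. The double integral has order $\lambda$, $\lambda\log(e/\lambda)$, $\lambda^{3/4}$ and $\lambda^{1/2}$, respectively. This gives the table for $s\ge1$.

For frame-by-frame TV the summand does not depend on $i$, so $\KT(s)\le T/R^2+Cs\log(eT/s)$ for all $0<s\le T$. The value for space-time TV is no larger.

\emph{Diagonal blocks of $\Gamma$.} The bound $\operatorname{tr}\Gamma_{pp}\le\beta^2\KT(s)$ follows from condition 2. For the lower bound, $\max(\cos^2\phi,\cos^22\phi)\ge1/4$ implies
\[
\sum_{a=0}^m\cos^2(a\phi)\ge(m+1)/16\qquad\text{for all $\phi$ and $m$.}
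\]
The eigenvalues of $\Gamma$ are nonincreasing in $a$ and in $a'$. Summation by parts in each index gives $\operatorname{tr}\Gamma_{pp}\ge c\KT(s)$.

\emph{Proof of \eqref{eq:dom}.} For $x\in\R^T$, let $|x|_\square$ be the least value of $\sum_J|\alpha_J|\sqrt{|J|}$ over expansions $x=\sum_J\alpha_J1_J$ in intervals. This is a norm, and $|x|_\square\le\|x\|_1$. Put
\[
\mathcal E(h)=\sum_{p\sim q}|h_p-h_q|_\square ,
\]
where the sum is over adjacent pixels.

Let $\bar h_Q$ be the mean of $h_p$ over a dyadic square $Q$ of side $m$, and let $Q'$ be the parent of $Q$. Join each pixel of $Q$ to each pixel of $Q'$ by a path with one bend. There are $4m^4$ paths, and each edge is used $O(m^3)$ times. So
\[
m\,|\bar h_Q-\bar h_{Q'}|_\square\le C\sum_{p\sim q\text{ in }Q'}|h_p-h_q|_\square .
\]
The video $h$ is its spatial mean plus the sum of the terms $1_Q\otimes(\bar h_Q-\bar h_{Q'})$. The mean has box norm at most $R^{-1}\|h\|_1\le\|h\|_{2,1}$. Summing over the $\log_2R$ scales,
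\[
\|h\|_\square\le\|h\|_{2,1}+C\log N\,\mathcal E(h).
\]
It remains to show that $\mathcal E(h)\le C\sqrt{\KT(s)}\,\|h\|_\Theta$.

For both TV operators this follows from $\mathcal E(h)\le\|\nabla h\|_1$ and $\KT(s)\ge cs$.

For the other two, fix an integer $1\le L\le T$ and cut time into intervals of length between $L$ and $2L$. On each interval, write $x$ as its entry of least magnitude plus one interval indicator for each jump. This gives $|x|_\square\le L^{-1/2}\|x\|_1+\sqrt{2L}\,\|D_tx\|_1$, and so
\begin{equation}\label{eq:EL}
\mathcal E(h)\le L^{-1/2}\|\nabla h\|_1+\sqrt{2L}\,\|\nabla D_th\|_1 .
\end{equation}
For mixed differences, use $\|\nabla h\|_1\le4\sqrt T\|h\|_{2,1}$ and take $L=\lceil\sqrt{T/s}\rceil$.

For the operator of \cite{pw}, we use $\|\nabla e^{\tau\Delta}g\|_1\le C\tau^{-1/2}\|g\|_1$. This holds because the discrete heat kernel on $\mathbb Z$ is unimodal with maximum $O(\tau^{-1/2})$, and our boundary conditions are obtained by even periodic extension. The identity
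\[
h=\int_0^\infty e^{-\tau/L^2}e^{\tau\Delta}(L^{-2}h-\Delta h)\,d\tau
\]
then gives $\|\nabla h\|_1\le C(L\|\Delta h\|_1+L^{-1}\|h\|_1)$. By \eqref{eq:EL},
\[
\mathcal E(h)\le C\sqrt L\,\|\Theta h\|_1+C\sqrt{T/L^3}\,\|h\|_{2,1}.
\]
With $L=\lceil(T/s)^{1/4}\rceil$, both $sL$ and $T/L^3$ have order $s^{3/4}T^{1/4}$. This completes the proof. \qed

\end{document}
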